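# Quantum Sample–Query Tradeoffs for Parameterized Uniformity Testing in the Huge Object Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Huge Object Model, a tester for a distribution over $\{0,1\}^n$ pays for each sample it draws and for each bit it reads. Canonne, Sen, and Yang showed that these two costs can be traded against each other when testing whether the distribution is uniform on some set of $m$ strings, with polynomial gaps between their upper and lower bounds.

We determine the tradeoff for quantum testers, which may both sample and query in superposition. For a small constant distance parameter and all $n\ge 20\log m$, the following hold up to factors polylogarithmic in $m$. The sample complexity is $m^{3/7}$. With $s$ samples, where $m^{3/7}\ll s\ll\sqrt m$, the optimal number of queries is $\max\{\sqrt n\,m^3/s^6,\ m^{3/7}n^{1/14}\}$. With unlimited samples it is $\min\{m^{3/7}n^{1/14},\sqrt m\}$. The last bound is also tight for quantum queries to an unlimited table of classical samples.

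## 1 Introduction

Distribution testing usually treats a sample as an atom that can be read at unit cost. Goldreich and Ron [GR23] dropped this assumption in their *Distribution over Huge Objects* (DoHO) model. There, samples are $n$-bit strings, bits are read one query at a time, and distance is measured by the earth mover distance (EMD) over the Hamming cube.

For many properties a few queries per sample suffice. A basic exception is *parameterized uniformity*, or $m$-uniformity: being uniform on some set of $m$ strings. It can be tested with $O(m^{2/3})$ fully read samples by counting pairs and triples of equal strings [BC17, DKS18]. However, the counts refer to exact equality, which is expensive to verify. A tester that makes do with approximate equality uses $\tilde O(m)$ samples and queries [GR23], and for $m\le n$ this query bound is nearly optimal [CSY25].

Canonne, Sen, and Yang [CSY26] recently interpolated between these extremes. With $\tilde O(s)$ samples, for $m^{2/3}\le s\le m$, their tester makes $\tilde O(s+nm^2/s^2)$ queries. They also gave a lower bound of $\tilde\Omega(mn/s)$ queries for $s$ up to about $m^{3/4}$.

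**The question we study.** Their tester spends its resources on finding collisions and on comparing long strings, and quantum algorithms speed up both tasks. The speedups interact. A quantum tester can sift candidate collisions in superposition, so it need not pay for one comparison per candidate. It can also erase a sample after looking at it, which defeats lower bound arguments that condition on a sample histogram.

> How many samples and queries does a quantum tester for $m$-uniformity need, and at what rate can it exchange them?

We give matching upper and lower bounds along the tradeoff curve.

### 1.1 Our results and techniques

A quantum *sample* is one use of a unitary that prepares a superposition of pointers to strings, or of its inverse. A *query* reads one bit through a pointer (Definition 2.2). In this introduction the distance parameter is a small constant, and tildes hide powers of $\log m$ only.

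**Theorem 1.1** (Upper bound (Informal; see Theorem 3.1)). *For every $m^{3/7}\le s\le\sqrt m$, there is a quantum tester for $m$-uniformity with $\tilde O(s)$ samples and $\tilde O(s+\sqrt n\,m^3/s^6)$ queries. There is also one with $\tilde O(\sqrt m)$ samples and queries.*

**Theorem 1.2** (Lower bound (Informal; see Theorems 4.1 and 5.1)). *Let $n\ge20\log m$. Consider a quantum tester for $m$-uniformity with $s$ samples and $q$ queries, and let $\sigma=\min\{s,q\}$. Then $\sigma=\Omega(m^{3/7})$. Moreover, either $\sigma=\Omega(\sqrt m/\log m)$ or $q=\tilde\Omega(\sqrt n\,m^3/\sigma^6)$.*

**Theorem 1.3** (Query complexity (Informal; see Corollary 5.4)). *For $n\ge20\log m$, the quantum query complexity of testing $m$-uniformity is*
$$\tilde\Theta\big(\min\{m^{3/7}n^{1/14},\ \sqrt m\}\big).$$
*The same holds for quantum queries to an unlimited table of classical i.i.d. samples.*

| | Samples | Queries | Range |
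|---|---|---|---|
| Classical UB [CSY26] | $\tilde O(s)$ | $\tilde O(s+nm^2/s^2)$ | $m^{2/3}\le s\le m$ |
| Classical LB [CSY26] | $s$ | $\tilde\Omega(mn/s)$ | $s\le m^{3/4}/\mathrm{polylog}\,m$ |
| Quantum UB | $\tilde O(s)$ | $\tilde O(s+\sqrt n\,m^3/s^6)$ | $m^{3/7}\le s\le\sqrt m$ |
| Quantum LB | $s$ | $\tilde\Omega(\sqrt n\,m^3/s^6)$ | $s\le c\sqrt m/\log m$ |
| Quantum UB and LB | unlimited | $\tilde\Theta(\min\{m^{3/7}n^{1/14},\sqrt m\})$ | |

*Table 1: Earlier classical bounds and our quantum bounds. Our lower bounds assume $n\ge20\log m$.*

Thus a sample-optimal tester needs about $m^{3/7}\sqrt n$ queries. For $n\le m$, taking $n^{1/14}$ times as many samples reduces the factor $\sqrt n$ to $n^{1/14}$. For $n\gg m$, the query complexity falls from $\sqrt n$ to $\sqrt m$ within a polylogarithmic window around $s=\sqrt m$.

We count oracle calls only, and do not optimize logarithms or the dependence on the distance parameter. Our bounds concern quantum testers and do not narrow the classical gap in Table 1.

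### 1.2 The quantum $m$-uniformity tester

As in [GR23, CSY26], reading a few random coordinates sorts strings into *classes*, and classes of large mass contribute little to the distance from $m$-uniformity.

Let $b\approx m/s^2$. The tester draws a list of $b^3$ strings and checks that their total mass is about $b^3/m$. It then finds exact collisions with $b$ of them, and checks that these have total mass at most about $b/m$. Both checks pass only if most listed strings have mass close to $1/m$.

Two devices limit the number of exact comparisons.

1. The tester prunes the list by repeatedly sampling from the union of its classes and deleting the entry that was hit. This lowers the total class mass to $O(b^7/m)$ and rarely deletes an entry of a light class.
2. It amplifies class matches before it compares any strings. A single Grover search then serves a whole round of amplification.

Together these leave $\tilde O(b^3)$ comparisons.

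### 1.3 The lower bound

Our hard distributions consist of well-separated clusters. Strings in one cluster differ only in a short *tag* at a hidden position. The yes- and no-instances have matching moments of cluster masses, and they agree on pairs of tags within a cluster. They differ on triples of tags in light clusters. Following [CSY26], we add heavy *decoy* clusters, which supply most of the collisions.

The main task is to show that decoys obstruct a quantum tester as well. We attach three nested subspaces to each cluster. Informally:

- A cluster leaves the first when the tester learns more about it than the fact that it holds samples from it.
- It leaves the second when the tester holds two of its samples and knows that it is light.
- It leaves the third when the tester holds three and knows that it is light.

Within the third subspace, the two instances evolve almost identically. The subspaces contain the coherent mixture of "decoy" and "light" that sampling creates. Because of this, a query moves a cluster out of successive subspaces at geometrically decreasing rates, which yields the tradeoff.

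### 1.4 Related work

Adaptivity, index-invariant properties and support size in the DoHO model are studied in [AF24, CFGMS23, AFL24]. The last of these asks about sample–query tradeoffs. Quantum uniformity testing on a known domain was introduced in [BHH11, CFMW10]; see also [CKO24]. Our sampler is the purified access of [GL20].

The exponent $3/7$ is that of finding a 3-collision in a random function [LZ19, HSTX19], and our tester follows the list structure of those algorithms. Testing for multi-collisions is studied in [AMSS25]. Quantum lower bounds based on moment matching appear in [Wan26, KMSS26]. We claim no novelty for the exponent $3/7$ when samples are atomic, and we prove Theorem 4.1 because we need it in our model. Our contribution is the dependence on $n$ and the tradeoff, which to our knowledge these works do not address.

We borrow several techniques. Nested amplification with a cheap and an expensive test appears in [KLL15]. Our lower bound builds on compressed oracles [Zha19] and continuous-time oracles [FG98]. Bounding the expected number of pairs through the expected number of singletons parallels the recursions in [LZ19, Bel26]. Our moment-matching measures adapt Špalek's dual polynomial [Špa08] and the size-biasing of [WY19], and play the role of the grainedness instances of [CSY25]. Making the support size exactly $m$ uses the polynomial argument of [AS04, Zha12].

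## 2 Preliminaries

Logarithms are binary, and $2\le m\le2^n$. A subscript $\varepsilon$ in asymptotic notation hides powers of $1/\varepsilon$. We write $d_H$ for normalized Hamming distance. A distribution is *$m$-grained* if all its probabilities are multiples of $1/m$.

**Definition 2.1** (Parameterized uniformity testing). The EMD between $D$ and $D'$ is the minimum of $\mathbb E[d_H(X,X')]$ over couplings of $X\sim D$ and $X'\sim D'$. An *$\varepsilon$-tester* accepts every $m$-uniform distribution, and rejects every distribution at EMD at least $\varepsilon$ from all of them, in each case with probability at least $2/3$.

**Definition 2.2** (Quantum DoHO model). An *implementation* of $D$ consists of a finite set $\mathcal R$ of pointers, a string $x^{(r)}$ for each $r\in\mathcal R$, and a unitary $U$ on $\mathbb C^{\mathcal R}$. Measuring $U|0\rangle$ must give a pointer $r$ with $x^{(r)}\sim D$.

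A *sample* is one use of $U$ or $U^*$. A *query* is one use of
$$|r,j,z\rangle\mapsto|r,j,z\oplus x^{(r)}_j\rangle .$$
Both may be controlled. A tester knows $\mathcal R$ and must be correct on every implementation, with worst-case costs independent of $\mathcal R$.

Measuring each pointer recovers the classical model. Several pointers may lead to the same string.

**Fact 2.3** ([Gro96, BHMT02]). *Suppose a unitary procedure has a good output with probability $p=\sin^2\theta$. Let $p_0>0$ and $\delta,\zeta\in(0,1/2)$. Uses below include uses of the inverse.*

1. *For odd $d$, one can multiply the good component by $\sin(d\theta)/\sin\theta$ with $d$ uses.*
2. *If $p\ge p_0$, then $O(p_0^{-1/2}\log(1/\zeta))$ uses yield, with probability $1-\zeta$, an output conditioned on being good.*
3. *With $O((1+p_0^{-1/2})\delta^{-1}\log(1/\zeta))$ uses one obtains, with probability $1-\zeta$, a number $\hat p$ with $|\hat p-p|\le\delta\max\{p,p_0\}$. We call it a $(p_0,\delta)$-estimate.*
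4. *Equality of the strings behind two pointers can be computed coherently, with error $\zeta$ in norm, using $O(\sqrt n\log(1/\zeta))$ queries.*

## 3 A quantum tester for $m$-uniformity testing

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$ and $m^{3/7}\le\tau\le\sqrt m$, there is a quantum $\varepsilon$-tester with $\tilde O_\varepsilon(\tau)$ samples and $\tilde O_\varepsilon(\tau+\sqrt n\,m^3/\tau^6)$ queries. There is also one with $\tilde O_\varepsilon(\sqrt m)$ samples and queries.*

Taking $\tau=m^{3/7}n^{1/14}$ when $n\le m$ gives the following.

**Corollary 3.2.** *There is a quantum $\varepsilon$-tester with $\tilde O_\varepsilon(\min\{m^{3/7}n^{1/14},\sqrt m\})$ samples and queries.*

Set
$$\eta=\varepsilon/10,\qquad \delta=\eta^3/100,\qquad \ell=\lceil\eta^{-1}\ln(200m/\eta)\rceil .$$
We may assume $m\ge\delta^{-14}$. Otherwise, the classical tester with $\tilde O_\varepsilon(m)$ samples and queries [GR23, Theorem 1.9] suffices.

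We apply Fact 2.3 with $\zeta$ a sufficiently small inverse polynomial in $m$. All its errors together then have probability at most $0.01$, and we disregard them.

Let $J$ consist of $\ell$ independent uniform coordinates. The *class* of $x$ is the set of strings that agree with it on $J$, and $D_J(x)$ denotes the mass of this class. Call $x$ a *witness* if

- $mD_J(x)\le1/\eta$,
- $mD_J(x)$ is more than $\eta$ away from every positive integer, and
- $|mD(x)-1|>\eta$.

For distinct strings $x_1,\dots,x_h$, a *$\gamma$-matcher* is a unitary procedure that outputs each $i\in[h]$ with probability $\gamma'D(x_i)$, and otherwise outputs $\bot$. Here $\gamma'\in[(1-\delta)\gamma,\gamma]$ does not depend on $i$.

**Algorithm 1** The quantum $m$-uniformity tester

1. Set $b=\lceil\max\{m/\tau^2,\delta^{-2}\}\rceil$ and $\kappa_0=b^7/m$. Choose $J$.
2. Draw and measure $b^3$ pointers, and read their strings on $J$. Form a list $\mathcal L$ by keeping one from each class that occurs.
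3. Obtain a $(\kappa_0,1/4)$-estimate of $\kappa=\sum_{x\in\mathcal L}D_J(x)$. If it exceeds $\kappa_0$, draw a string conditioned on lying in a class of $\mathcal L$, delete the entry of that class, and repeat this step.
4. If $|\mathcal L|<\eta b^3/2$, accept.
5. Run ListTest with the matcher for $\mathcal L$ from Lemma 3.4.

**Algorithm 2** ListTest, given $b$ and a $\gamma$-matcher for $h$ strings

1. Obtain a $(\gamma h/m,\delta)$-estimate of the probability of an output other than $\bot$. Reject unless it lies in $(1\pm2\delta)\gamma h/m$.
2. Draw $b$ outputs conditioned on not being $\bot$. Reject if two coincide.
3. Obtain a $(\gamma b/m,\delta)$-estimate of the probability of outputting one of these $b$ indices. Accept exactly when it is at most $(1+\delta)\gamma b/m$.

The analysis uses three lemmas, proved in Appendix A.

**Lemma 3.3** (Witnesses are common). *Suppose $\lceil\log m\rceil\le\eta n$ and $D$ is $\varepsilon$-far from $m$-uniform. With probability at least $0.99$ over $J$, the witnesses have total mass at least $\eta$.*

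**Lemma 3.4** (One comparison per match). *Suppose the entries of $\mathcal L$ lie in distinct classes of total mass at most $2\kappa_0$. Let $d$ be the largest odd integer not exceeding $\max\{1,\sqrt{\delta/(2\kappa_0)}\}$. Then $\mathcal L$ has a $d^2$-matcher that uses $d$ samples, $O(d\ell)$ queries, and one equality test.*

**Lemma 3.5** (Testing a list). *Suppose $b\ge\delta^{-2}$, $h\ge100b^2$ and $\gamma h\le m$, and put $u_i=mD(x_i)$. If all $u_i=1$, ListTest accepts with probability at least $0.99$. If $|u_i-1|>\eta$ for at least $\eta h/2$ indices, it rejects with probability at least $0.99$. The number of uses of the matcher is*
$$\tilde O_\varepsilon\Big(b\sqrt{m/(\gamma h)}+\sqrt{m/(\gamma b)}\Big).$$

*Proof of Theorem 3.1.* Assume first that $\lceil\log m\rceil\le\eta n$. We have $b\le2m^{1/7}$, so $\kappa_0\le128$ and $\gamma=d^2=\Theta_\varepsilon(m/b^7)$. Step 3 of Algorithm 1 continues only if $\kappa\ge\kappa_0/2$, and stops only if $\kappa\le2\kappa_0$. At Step 5 the list length satisfies $100b^2\le\eta b^3/2\le h\le b^3$ and $\gamma h\le m$. So Lemmas 3.4 and 3.5 apply.

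**Completeness.** If $D$ is $m$-uniform, every entry has mass $1/m$. The tester accepts at Step 4 or, with probability at least $0.99$, at Step 5.

**Soundness.** Let $D$ be $\varepsilon$-far, and fix $J$ as in Lemma 3.3. With probability at least $0.99$, Step 2 draws at least $\eta b^3/2$ witnesses. The class of a witness has mass at most $1/(\eta m)$. Hence some drawn witness shares its class with another draw with probability at most $b^6/(\eta m)\le0.01$.

Each deletion in Step 3 removes a witness with probability at most
$$\frac{b^3/(\eta m)}{\kappa_0/2}=\frac2{\eta b^4}.$$
There are at most $b^3$ deletions, so all witnesses survive except with probability $2/(\eta b)\le0.01$. The tester then reaches Step 5, where it rejects with probability at least $0.99$.

**Sample complexity.** Steps 2 and 3 take $\tilde O(b^3\sqrt{m/b^7})=\tilde O(\sqrt{m/b})$ samples. ListTest uses the matcher $\tilde O_\varepsilon(b^3)$ times, each at a cost of $O(\sqrt{m/b^7})$ samples. The total is $\tilde O_\varepsilon(\tau)$.

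**Query complexity.** Each sample is accompanied by $O(\ell)$ queries. The $\tilde O_\varepsilon(b^3)$ equality tests add $\tilde O_\varepsilon(\sqrt n\,m^3/\tau^6)$ more.

**The second tester.** Choose $J$ and draw $\lceil5/\eta\rceil$ strings. For each string $x$, obtain a $(2/(\eta m),\eta^2/8)$-estimate $\hat p$ of $D_J(x)$. Reject if some $m\hat p$ is at most $1/\eta+1$ and more than $\eta/2$ away from every positive integer.

If $mD_J(x)\le2/\eta$, the error in $m\hat p$ is at most $\eta/4$. Otherwise $m\hat p>1/\eta+1$. So an $m$-uniform distribution is accepted, while any witness causes rejection. Lemma 3.3 gives soundness, and the cost is $\tilde O_\varepsilon(\sqrt m)$.

**Short strings.** If $\lceil\log m\rceil>\eta n$, reading a whole string costs $\tilde O_\varepsilon(1)$. Set $b=\lceil m^{1/7}\rceil$ and draw $b^3$ strings. Reject if two are equal, and otherwise run ListTest with the $1$-matcher that takes one sample and reads it. This costs $\tilde O_\varepsilon(m^{3/7})$.

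For an $m$-uniform input, a repetition has probability at most $b^6/m\le0.01$. For an $\varepsilon$-far input, the strings with $|mD(x)-1|>\eta$ have mass at least $\eta$. If they did not, we could give them mass $0$, give all other strings mass $1/m$, and add or remove strings to reach exactly $m$. This would move $D$ by at most $3\eta$ in total variation, and hence in EMD. A Chernoff bound and Lemma 3.5 complete the proof. ∎

## 4 A sample lower bound for $m$-uniformity testing

In this section and the next, $\varepsilon_0=1/3000$, $m$ is sufficiently large, and $n\ge20\log m$. We develop the tools for both lower bounds here, and first use them to prove the following.

**Theorem 4.1.** *Every quantum $\varepsilon_0$-tester with $s$ samples and $q$ queries has $\min\{s,q\}=\Omega(m^{3/7})$.*

Lemmas 4.2 and 4.5 below are proved in Appendix B.

**Lemma 4.2** (Moment matching). *Let $L\ge1$ and $B=L^2+1$. There are nonnegative measures $\nu_{\rm yes}$ on $[B]$ and $\nu_{\rm no}$ on $[B]\cup\{3/2\}$ with equal moments of orders $0,\dots,L$, total mass in $[1,5]$, and $\nu_{\rm no}(3/2)=1$.*

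**The hard inputs.** Let $\Sigma=\{0,1\}^{\lceil\log m\rceil}$ be the set of tags, and let $N=\lfloor n/(2\lceil\log m\rceil)\rfloor$. A *cluster* is a pair $(w,p)$, where $w\in\mathbb R_{\ge0}^\Sigma$ and $p\in[N]$. Its *weight* is $k=\sum_aw_a$. For $\nu=\nu_{\rm yes}$ or $\nu_{\rm no}$, we draw a cluster as follows.

1. Let $k=v$ with probability $\nu(v)/(20v)$, for each $v$ in the support of $\nu$. If *decoys* of integer weight $K\in[2B,m^{2/3}]$ are in use, let $k=K$ with probability $1/(20K)$. With the remaining probability let $k=0$.
2. For integer $k$, let $w$ be the indicator of a uniform $k$-subset of $\Sigma$. For $k=3/2$, give weights $(3\pm\sqrt3)/4$ to a uniform ordered pair of distinct tags.
3. Choose $p$ uniformly and independently.

Clusters other than decoys are *light*. An input consists of $m$ independent clusters $(w_y,p_y)$, $y\in[m]$.

**Fact 4.3.** *For $j\le2$, integers $0\le e\le L+1-j$, and any tags, the quantity $\mathbb E[\mathbf 1_{\rm light}\,k^e\,w_{a_1}\cdots w_{a_j}]$ is the same in the yes- and no-cases.*

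*Proof.* Every cluster satisfies $\sum_aw_a^2=k$. By symmetry, conditioned on $k$,
$$\mathbb E[w_a]=\mathbb E[w_a^2]=\frac k{|\Sigma|},\qquad \mathbb E[w_aw_{a'}]=\frac{k^2-k}{|\Sigma|(|\Sigma|-1)}\quad(a\ne a').$$
By Lemma 4.2, $\mathbb E[\mathbf 1_{\rm light}k^i]$ agrees in the two cases for $0\le i\le L+1$. ∎

By the Gilbert–Varshamov bound, there are words $z_0,\dots,z_m\in\{0,1\}^{\lfloor n/2\rfloor}$ that pairwise differ in at least $n/8$ positions. Fix $N$ disjoint blocks of length $\lceil\log m\rceil$ in the remaining coordinates. The string $x(y,a)$ has first half $z_y$, has $a$ in block $p_y$, and is zero elsewhere. We intend it to have mass $w_{y,a}/m$. These masses do not sum to one, so we first work with an unnormalized sampler.

**Definition 4.4** (Processes). A *process* has a workspace and finitely many *slots*. Each slot has basis $|\bot\rangle$ (empty), $|f\rangle$ for $f\in[m]$ (fillers), and $|y,a\rangle$ for $y\in[m]$, $a\in\Sigma$. The workspace names a coordinate and addresses at most one slot. Three kinds of operators are available.

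- $H$ acts on the addressed slot as $|\psi\rangle\langle\bot|+|\bot\rangle\langle\psi|$, where $\psi=m^{-1/2}\sum_{y,a}\sqrt{w_{y,a}}\,|y,a\rangle$. It is zero if no slot is addressed.
- $G$ projects onto the basis states in which the addressed slot holds some $(y,a)$, and the named coordinate is in the second half and equals $1$ in $x(y,a)$.
- A *free* operator is independent of the input and commutes with every $|y,a\rangle\langle y,a'|$ on every slot.

The process starts with empty slots and a fixed workspace state. It evolves under a piecewise constant Hamiltonian $H_{\rm free}+\alpha H+\alpha'G$, where $H_{\rm free}$ is free and $\alpha,\alpha'\in\{0,1\}$. It then measures a workspace bit. Its *sampling time* is $S=\int\alpha$ and its *query time* is $Q=\int\alpha'$.

**Lemma 4.5** (From testers to processes). *There is a constant $c_0>0$ such that the following holds for $B\le m^{2/3}$, with or without decoys. Suppose a quantum $\varepsilon_0$-tester has $s$ samples and $q$ queries, and $\sigma=\min\{s,q\}\le c_0\sqrt m$. Then some process with $S=O(\sigma)$ and $Q\le\pi q$ has acceptance probabilities on random yes- and no-inputs that differ by at least $1/4$.*

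**The state space.** We run the process on the superposition $\sum_\omega\sqrt{\Pr[\omega]}\,|\omega\rangle$ of inputs. A *configuration* is a basis state of the workspace and slots with the tags erased.

From each amplitude we factor out $\sqrt{\Pr[\omega]}\prod\sqrt{w_{y,a}}$, where the product is over the slots holding a pair $(y,a)$. This is possible because no operation creates a tag of weight zero. By independence, the states with a given configuration form the space $\bigotimes_y\mathcal K_{j_y}$. Here $j_y$ is the number of slots labelled $y$, and $\mathcal K_j$ is the space of functions of $(w,p,a_1,\dots,a_j)$, modulo null functions, with inner product
$$\langle f,f'\rangle=\mathbb E_{w,p}\sum_{a_1,\dots,a_j}w_{a_1}\cdots w_{a_j}\,\overline f f'.$$

The three kinds of operators now have simple forms. Free operators act only on configurations, and preserve the set of slots with each label. On each configuration, $G$ is either zero or acts on a single factor, as multiplication by
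$$g=\mathbf 1[p=u]\cdot(\text{bit }v\text{ of }a_i)$$
for some $u,v,i$.

For a family $T$ of maps $\mathcal K_j\to\mathcal K_{j+1}$, let $T_y$ label the addressed slot with $y$ and apply $T$ to factor $y$. It is zero unless that slot is empty. Put $A[T]=m^{-1/2}\sum_yT_y$. Then
$$H=A[C]+A[C]^*,$$
where $Cf$ is $f$ viewed as a function of one more tag. Note that $C^*C$ is multiplication by $k$. The ranges of the $T_y$ are orthogonal, so
$$\|A[T]\Psi\|^2=\frac1m\sum_y\|T_y\Psi\|^2,\qquad\text{and hence}\qquad\|A[T]\|\le\|T\|.\tag{1}$$

A *chain* consists of subspaces $V_{1,j}\subseteq V_{2,j}\subseteq V_{3,j}\subseteq\mathcal K_j$ for all $j\ge0$, invariant under permuting the tag arguments. Writing $V_r=\bigoplus_jV_{r,j}$, we require
$$1\in V_{1,0},\qquad CV_1\subseteq V_2,\qquad CV_2\subseteq V_3 .$$
Let $P_r$ project onto $V_r^\perp$, and write $\tilde X=(I-P_3)X(I-P_3)$. Let $\Pi$ project every factor onto $V_3$.

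The *truncated process* replaces each Hamiltonian $\mathcal H$ by $\Pi\mathcal H\Pi$. On the range of $\Pi$, this amounts to replacing $C$ by $\tilde C$ and each $g$ by $\tilde g$. The operator $\mathcal N_r=\sum_y(P_r)_y$ counts the clusters outside $V_r$. Let $M_r$ be its largest expectation during the truncated process.

**Lemma 4.6** (Progress). *Suppose $\|P_rC\|,\|CP_r\|\le\beta$ for $r=2,3$, and $\|[g,P_r]\|\le\gamma_r$ for all $g$ and $r$. Then:*

1. *$M_1\le4S\|C\|+\gamma_1Q$. If $CV_1\subseteq V_1$, then also $M_1\le4S\|C\|\sqrt{M_1/m}+\gamma_1Q$.*
2. *$M_2\le4\beta S\sqrt{M_1/m}+\gamma_2Q$.*
3. *The final states of the process and its truncation are at distance at most $\beta S(\sqrt{M_2}+1)/\sqrt m+\gamma_3Q$.*

*Proof.* Let $\Psi$ be the truncated state at some time. If $T$ vanishes on $V_r$, then $T^*T\preceq\|T\|^2P_r$, and (1) gives
$$\|A[T]\Psi\|\le\|T\|\sqrt{M_r/m}.\tag{2}$$

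Free operators commute with $\mathcal N_r$. The projectors $P_1,P_2,P_3$ commute with each other, so $[\tilde X,P_r]$ is the compression of $[X,P_r]$ to $V_3$. The query term is block diagonal over configurations and acts on one factor in each. It therefore changes $\langle\Psi,\mathcal N_r\Psi\rangle$ at rate at most $\gamma_r$.

Let $T_r=\tilde CP_r-P_r\tilde C$. The commutator of $A[\tilde C]$ with $\mathcal N_r$ is $A[T_r]$, so the sampling term changes this expectation at rate at most $2\|A[T_r]\Psi\|$. We have $\|T_1\|\le2\|C\|$, and $T_1$ vanishes on $V_1$ if $CV_1\subseteq V_1$. Also $\|T_2\|\le2\beta$, and $T_2$ vanishes on $V_1$. Integrating (1) and (2) proves the first two items.

By Duhamel's formula, the distance in the third item is at most $\int\|(I-\Pi)\mathcal H\Psi\|$. Free operators contribute nothing, and the query term contributes at most $\gamma_3Q$. Next, $(I-\Pi)A[C]\Psi=A[P_3C]\Psi$. Since $P_3C$ vanishes on $V_2$, this vector has norm at most $\beta\sqrt{M_2/m}$.

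For the remaining term we bound the adjoint of $(I-\Pi)A[C]^*\Pi$. Given a vector $\Phi$, let $\Phi_y$ be its component in which $y$ is the only factor outside $V_3$. The vectors $\Phi_y$ are mutually orthogonal, and $\Pi C_y(I-\Pi)\Phi=\Pi(CP_3)_y\Phi_y$. Hence
$$\|\Pi A[C](I-\Pi)\Phi\|^2\le\frac1m\sum_y\beta^2\|\Phi_y\|^2\le\frac{\beta^2}m\|\Phi\|^2 .$$
This term contributes at most $\beta S/\sqrt m$. ∎

**Lemma 4.7** (Comparison). *Suppose the spaces $V_{3,j}$ of the yes- and no-cases are identified by unitaries that commute with permutations of the tag arguments and fix $1\in V_{3,0}$. Suppose the two versions of $\tilde C$ then differ in norm by at most $e_1$, and those of each $\tilde g$ by at most $e_2$. Then the acceptance probabilities of the two truncated processes differ by at most $4Se_1+2Qe_2$.*

*Proof.* Identify the states factor by factor. The initial states, free operators and final measurements agree. By (1), the Hamiltonians differ by at most $2\alpha e_1+\alpha'e_2$. So the final states are at distance at most $2Se_1+Qe_2$. ∎

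Let $\mathcal F_j\subseteq\mathcal K_j$ consist of the functions $\mathbf 1_{\rm light}\cdot h(p,a_1,\dots,a_j)$. Every $g$ preserves $\mathcal F_j$, and $C\mathcal F_j\subseteq\mathcal F_{j+1}$.

*Proof of Theorem 4.1.* Take $L=1$ and no decoys, so that $\|C\|\le\sqrt2$. Let $V_{r,j}=\mathcal F_j$ for $j<r$, and $V_{r,j}=0$ otherwise. This is a chain with $\beta=\sqrt2$ and all $\gamma_r=0$. Lemma 4.6 gives $M_1=O(S)$ and $M_2=O(S^{3/2}/\sqrt m)$, so the truncation error is
$$O\big(S^{7/4}/m^{3/4}+S/\sqrt m\big).$$

For $j\le2$, identify the elements of $\mathcal F_j$ in the two cases that are given by the same $h$. By Fact 4.3 this is unitary, and it commutes with $\tilde C$ and every $\tilde g$. The truncated processes therefore accept with equal probability. A gap of $1/4$ requires $S=\Omega(m^{3/7})$, and Lemma 4.5 completes the proof. ∎

## 5 A tradeoff lower bound for $m$-uniformity testing

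**Theorem 5.1.** *There is a constant $c>0$ such that the following holds for large $m$ and $n\ge20\log m$. If a quantum $\varepsilon_0$-tester has $s$ samples and $q$ queries, and $\sigma=\min\{s,q\}\le c\sqrt m/\log m$, then*
$$q=\Omega\left(\frac{\sqrt n\,m^3}{\sigma^6\log^{13/2}m}\right).$$

We now take $L=\lceil\log m\rceil$ and use decoys of a weight $K$ to be chosen. Let $\mathcal D_j\subseteq\mathcal K_j$ be the space of all functions supported on decoys. Let $\mathcal D_j^0$ be its subspace orthogonal to the constant function $1$. Define $V_{1,j}=\mathbb C1$ and, for $r=2,3$,
$$V_{r,j}=\begin{cases}\mathcal D_j\oplus\mathcal F_j&\text{if }j<r,\\ \mathcal D_j^0\oplus\mathbb C1&\text{if }j\ge r.\end{cases}$$

**Lemma 5.2** (Decoys slow the queries). *These spaces form a chain with $CV_1\subseteq V_1$ and $\|C\|\le\sqrt K$. Lemma 4.6 applies with*
$$\beta=4\sqrt B,\qquad\gamma_r=\frac5{\sqrt N}\left(\frac BK\right)^{(r-1)/2}.$$

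*Proof.* The spaces are nested because $1=\mathbf 1_{\rm decoy}+\mathbf 1_{\rm light}\in\mathcal D_j\oplus\mathcal F_j$. The map $C$ sends constants to constants, $\mathcal D_j$ into $\mathcal D_{j+1}$, and $\mathcal F_j$ into $\mathcal F_{j+1}$. It also sends $\mathcal D^0_j$ into $\mathcal D^0_{j+1}$, since $\langle1,Cf\rangle=K\langle1,f\rangle$ for $f\in\mathcal D_j$. This proves the required inclusions.

Let $\Lambda$ be multiplication by $\mathbf 1_{\rm light}$. It commutes with $C$ and with every $g$. Since $C^*C$ is multiplication by $k$, we have $\|C\|\le\sqrt K$ and $\|C\Lambda\|\le\sqrt B$.

Let $r\in\{2,3\}$. On $\mathcal K_j$ with $j<r$, we have $P_r\preceq\Lambda$, and $P_r$ commutes with every $g$. For $j\ge r$,
$$P_r=\Lambda-\Delta_j,\qquad \Delta_j=|e_j\rangle\langle e_j|-|e'_j\rangle\langle e'_j|,$$
where $e_j$ and $e_j'$ are the normalizations of $1$ and $\mathbf 1_{\rm decoy}$ in $\mathcal K_j$. In this space $\|\mathbf 1_{\rm decoy}\|^2=K^{j-1}/20$ and $\|\mathbf 1_{\rm light}\|^2\le5B^{j-1}/20$. Therefore
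$$\|\Delta_j\|=\frac{\|\mathbf 1_{\rm light}\|}{\|1\|}\le\sqrt5\left(\frac BK\right)^{(j-1)/2}.$$
As $j\ge2$, both $\|P_rC\|$ and $\|CP_r\|$ are at most $\sqrt B+\sqrt{5B/K}\cdot\sqrt K\le4\sqrt B$.

If $f$ does not depend on $p$, then $\|gf\|\le\|f\|/\sqrt N$. This applies to every vector in the range of $\Delta_j$. Hence $\|[g,P_r]\|\le2\|\Delta_j\|/\sqrt N\le\gamma_r$. It also applies to $e_j$, which gives $\|[g,P_1]\|\le2/\sqrt N$. ∎

**Lemma 5.3** (The truncated processes agree). *For this chain, Lemma 4.7 applies with errors $O(\sqrt K/m)$ for $\tilde C$ and $O(1/(m\sqrt N))$ for each $\tilde g$.*

*Proof.* The spaces $\mathcal D_j$ and $\mathcal D^0_j$ are the same in both cases. For $j\le2$, identify the spaces $\mathcal F_j$ as in the proof of Theorem 4.1. For $j\ge3$, identify the two unit vectors $e_j$.

Let $\mu_j=\mathbb E[k^j]$, the squared norm of $1\in\mathcal K_j$. It agrees in the two cases for $j\le L+1$. For larger $j$, its light part is at most $5(B/K)^{j-1}=O(1/m)$ times its decoy part. So its two values always have ratio $1\pm O(1/m)$.

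On $V_{3,j}$ with $j\le2$, the operators $\tilde C$ and $\tilde g$ agree exactly. Indeed, the decoy part of each matrix entry is the same, and the light part is a linear combination of the quantities in Fact 4.3. For the passage from $j=2$ to $j=3$, the relevant quantities are $\mathbb E[\mathbf 1_{\rm light}\,k\,w_{a_1}w_{a_2}]$, and the normalization $\mu_3$ also agrees.

Now let $j\ge3$. The map $\tilde C$ is the same on $\mathcal D_j^0$ in both cases, and it sends $e_j$ to $\sqrt{\mu_{j+1}/\mu_j}\,e_{j+1}$. This coefficient is at most $\sqrt K$, so its two values differ by $O(\sqrt K/m)$.

Finally, write $\tilde g$ in blocks according to $\mathcal D_j^0\oplus\mathbb Ce_j$. The first diagonal block is the same in both cases. The second equals $1/(2N)$ by symmetry of the tags. The off-diagonal block is $\mu_j^{-1/2}$ times the projection of $g\mathbf 1_{\rm decoy}$ onto $\mathcal D_j^0$. Its norm is at most $N^{-1/2}$, and it changes by a factor $1\pm O(1/m)$. ∎

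*Proof of Theorem 5.1.* Let $S=\Theta(\sigma)$ and $Q=\pi q$ be the time bounds from Lemma 4.5, which do not depend on $K$. For a small constant $\xi>0$, set
$$\rho=\frac{BS^2}m,\qquad R=\frac\xi{\rho^3},\qquad K=\left\lceil\frac{BR}\rho\right\rceil .$$
Choose $c$ small enough that $\rho\le\xi$. Then $K\ge2B$. Theorem 4.1 gives $S=\Omega(m^{3/7})$, so $K=O(m^{4/7})\le m^{2/3}$. Thus $K$ is an admissible decoy weight.

Suppose that $Q\le R\sqrt N$. By Lemmas 4.6 and 5.2, $M_1\le4S\sqrt{KM_1/m}+5R$. Hence
$$M_1=O(S^2K/m+R)=O(R).$$
The second item of Lemma 4.6 now gives
$$M_2=O\big(\sqrt{\rho R}+R\sqrt{B/K}\big)=O\big(\sqrt{\rho R}\big)=O\big(\sqrt\xi/\rho\big).$$
By the third item, the truncation error in either case is
$$O\big(\sqrt{\rho M_2}+\sqrt\rho+RB/K\big)=O(\xi^{1/4}).$$

By Lemmas 4.7 and 5.3, the truncated acceptance probabilities differ by $O((S\sqrt K+R)/m)$. This is $o(1)$, because $S\le\sqrt m$ and $R\le K\le m^{2/3}$. For small $\xi$ the true acceptance probabilities therefore differ by less than $1/4$, contradicting Lemma 4.5.

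Hence $\pi q>\xi\sqrt N\,m^3/(B^3S^6)$. Substituting $B=O(\log^2m)$ and $N=\Theta(n/\log m)$ proves the theorem. ∎

**Corollary 5.4.** *Fix $\varepsilon\in(0,\varepsilon_0]$, and let $m$ be large and $n\ge20\log m$.*

1. *For $m^{3/7}\,\mathrm{polylog}\,m\le s\le c\sqrt m/\log m$, with a sufficiently large polylogarithm, the optimal query complexity with at most $s$ samples is $\tilde\Theta(\max\{\sqrt n\,m^3/s^6,\ m^{3/7}n^{1/14}\})$.*
2. *With unlimited samples it is $\tilde\Theta(\min\{m^{3/7}n^{1/14},\sqrt m\})$.*
3. *The second item also holds for quantum bit queries to an unlimited table of classical i.i.d. samples.*

*Proof.* Theorem 5.1 gives $qs^6=\tilde\Omega(\sqrt n\,m^3)$ and $q^7=\tilde\Omega(\sqrt n\,m^3)$, unless both $s$ and $q$ exceed $c\sqrt m/\log m$. This proves the lower bounds in the first two items. The upper bounds follow from Theorem 3.1 with $\tau=\min\{s/\mathrm{polylog}\,m,\ m^{3/7}n^{1/14}\}$, and from Corollary 3.2. The third item follows from Remark B.2. ∎

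## References

[AF24] T. Adar and E. Fischer. Refining the adaptivity notion in the huge object model. RANDOM, 2024.

[AFL24] T. Adar, E. Fischer, and A. Levi. Support testing in the huge object model. RANDOM, 2024.

[AMSS25] S. Apers, F. Magniez, S. Sen, and D. Szabó. Quantum property testing in sparse directed graphs. 2025.

[AS04] S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *J. ACM*, 2004.

[BC17] T. Batu and C. L. Canonne. Generalized uniformity testing. FOCS, 2017.

[Bel26] A. Belovs. Tight quantum lower bound for k-distinctness. arXiv:2604.05133, 2026.

[BHH11] S. Bravyi, A. W. Harrow, and A. Hassidim. Quantum algorithms for testing properties of distributions. *IEEE Trans. Inf. Theory*, 2011.

[BHMT02] G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

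[CFGMS23] S. Chakraborty, E. Fischer, A. Ghosh, G. Mishra, and S. Sen. Testing of index-invariant properties in the huge object model. COLT, 2023.

[CFMW10] S. Chakraborty, E. Fischer, A. Matsliah, and R. de Wolf. New results on quantum property testing. FSTTCS, 2010.

[CKO24] C. L. Canonne, R. Kothari, and R. O'Donnell. Uniformity testing when you have the source code. arXiv:2411.04972, 2024.

[CSY25] C. L. Canonne, S. Sen, and J. Q. Yang. Settling the complexity of testing grainedness of distributions, and application to uniformity testing in the huge object model. ITCS, 2025.

[CSY26] C. L. Canonne, S. Sen, and J. Q. Yang. Parameterized uniformity testing in the huge object model. Manuscript, 2026.

[DKS18] I. Diakonikolas, D. M. Kane, and A. Stewart. Sharp bounds for generalized uniformity testing. NeurIPS, 2018.

[FG98] E. Farhi and S. Gutmann. Analog analogue of a digital quantum computation. *Phys. Rev. A*, 1998.

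[GL20] A. Gilyén and T. Li. Distributional property testing in a quantum world. ITCS, 2020.

[GR23] O. Goldreich and D. Ron. Testing distributions of huge objects. *TheoretiCS*, 2023.

[Gro96] L. K. Grover. A fast quantum mechanical algorithm for database search. STOC, 1996.

[HSTX19] A. Hosoyamada, Y. Sasaki, S. Tani, and K. Xagawa. Improved quantum multicollision-finding algorithm. PQCrypto, 2019.

[KLL15] S. Kimmel, C. Y.-Y. Lin, and H.-H. Lin. Oracles with costs. TQC, 2015.

[KMSS26] C. Kayal, F. Magniez, S. Sen, and D. Szabó. Quantum query lower bounds from classical moment matching. arXiv:2611.05117, 2026.

[LZ19] Q. Liu and M. Zhandry. On finding quantum multi-collisions. EUROCRYPT, 2019.

[NC10] M. A. Nielsen and I. L. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2010.

[Špa08] R. Špalek. A dual polynomial for OR. Preprint, 2008.

[Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600, 2026.

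[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[Zha12] M. Zhandry. How to construct quantum random functions. FOCS, 2012.

[Zha19] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO, 2019.

## A Deferred proofs from Section 3

*Proof of Lemma 3.3.* For independent $X,X'\sim D$, let
$$\Phi=\Pr[X_J=X'_J\text{ and }d_H(X,X')>\eta].$$
Then $\mathbb E_J\Phi\le e^{-\eta\ell}\le\eta/(200m)$, so $\Phi\le\eta/(2m)$ with probability at least $0.99$. Fix such a $J$, and suppose the witnesses have mass less than $\eta$.

Call a class *round* if $m$ times its mass exceeds $1/\eta$ or is within $\eta$ of a positive integer. A round class has mass at least $1/(2m)$. Move each round class onto one representative, drawn from $D$ conditioned on the class. The expected cost is at most $\eta+2m\Phi\le2\eta$. Fix representatives that achieve this, and call the result $D'$.

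Round every probability of $D'$ to the nearest multiple of $1/m$. A witness changes by at most its own mass. Every other atom changes by at most a $2\eta$ fraction of its mass. The total $\ell_1$ change is at most $3\eta$. Adding or removing units of $1/m$, of total mass at most $3\eta$, gives an $m$-grained distribution within total variation $3\eta$ of $D'$.

Write this distribution as a list of $m$ strings with repetitions, and overwrite the first $\lceil\log m\rceil$ bits of each with a distinct index. This costs at most $\eta$ and makes it $m$-uniform. So $D$ is within $6\eta<\varepsilon$ of $m$-uniform, a contradiction. ∎

*Proof of Lemma 3.4.* Take a sample, and call it good if it agrees on $J$ with an entry of $\mathcal L$. This has probability $\sin^2\theta\le2\kappa_0$. Amplify with $d$ uses. If the result lies in the class of $x_i$, test it for equality with $x_i$, and output $i$ if they are equal. In all other cases output $\bot$.

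The probability of outputting $i$ is $\gamma'D(x_i)$, where $\gamma'=\sin^2(d\theta)/\sin^2\theta\le d^2$. If $d=1$, then $\gamma'=1$. Otherwise $d\theta\le\frac\pi2\sqrt\delta$, and $\sin t\ge t(1-t^2/6)$ gives $\gamma'\ge(1-\delta)d^2$. ∎

*Proof of Lemma 3.5.* The cost follows from Fact 2.3. If all $u_i=1$, both estimates pass, and Step 2 sees a repetition with probability at most $b^2/(2h)\le0.005$.

For soundness, let $\bar u$ be the average of the $u_i$. If Step 1 passes, then $1-3\delta\le\bar u\le1+5\delta$. Step 2 draws index $i$ with probability $u_i/(h\bar u)$. The function
$$\phi(u)=u\min\{u,3\}-2u+1$$
equals $(u-1)^2$ for $u\le3$ and $u+1$ for $u>3$. Its average $\bar\phi$ over the list is therefore at least $\eta^3/2=50\delta$. For a drawn index,
$$\mathbb E\min\{u_i,3\}=2-\frac1{\bar u}+\frac{\bar\phi}{\bar u}\ge1+45\delta .$$

By Chebyshev's inequality and $b\ge\delta^{-2}$, the average of the $b$ drawn values $u_i$ is at least $1+5\delta$ with probability at least $0.99$. If two indices coincide, the test rejects. Otherwise the estimate in Step 3 is at least $(1-\delta)^2(1+5\delta)\gamma b/m>(1+\delta)\gamma b/m$, and it rejects again. ∎

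## B Deferred proofs from Section 4

*Proof of Lemma 4.2.* By Lagrange interpolation, every polynomial $f$ of degree at most $L$ satisfies
$$f(3/2)=\sum_{j=0}^L\lambda_jf(1+j^2),\qquad\lambda_j=\prod_{0\le i\le L,\ i\ne j}\frac{1/2-i^2}{j^2-i^2}.$$
Clearly $|\lambda_0|\le1$. For $j\ge1$, the numerator has absolute value at most $(L!)^2/(2j^2-1)$. The denominator has absolute value $(L-j)!\,(L+j)!/2\ge(L!)^2/2$. Thus $|\lambda_j|\le2/j^2$ and $\sum_j|\lambda_j|<5$.

Put $\nu_{\rm yes}(1+j^2)=\max\{\lambda_j,0\}$, $\nu_{\rm no}(1+j^2)=\max\{-\lambda_j,0\}$, and $\nu_{\rm no}(3/2)=1$. ∎

We prove Lemma 4.5 through an intermediate model. A *slot tester* has a workspace and initially empty slots, each with basis $|\bot\rangle$ and $|x\rangle$ for $x\in\{0,1\}^n$. It has three operations.

- A sample applies $W_D$ to the addressed slot, if there is one. This unitary exchanges $|\bot\rangle$ with $|\sqrt D\rangle=\sum_x\sqrt{D(x)}|x\rangle$ and fixes their orthogonal complement.
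- A query XORs a bit of the addressed slot into the workspace. It does nothing on an empty slot.
- At no cost, it may apply any workspace unitary, controlled on the set of empty slots.

**Claim B.1.** *A tester with $s$ samples and $q$ queries yields a slot tester with $2\min\{s,q\}$ samples, $q$ queries, and success probability at least $0.65$.*

*Proof.* For a large $T$, draw independent rows $x_r\sim D$ and uniform keys $\kappa_r\in\mathbb Z_T$, for $r\in\mathbb Z_T$. The pointer $(r,\kappa)$ leads to $x_r$ if $\kappa=\kappa_r$, and to $0^n$ otherwise. Add one spare pointer for each string. Let $U$ apply the Fourier transform to $r$ and then add $\kappa_r$ to $\kappa$, fixing the spare pointers.

This implements the empirical distribution $\hat D$ of the rows, and $\mathbb E\|\sqrt{\hat D}-\sqrt D\|_2^2\le2^n/T$. Rescale the amplitudes of $U|0\rangle$, using spare pointers for missing strings, and compose $U$ with the corresponding plane rotation. This gives an implementation of $D$ within operator distance $\|\sqrt{\hat D}-\sqrt D\|_2$ of $U$. So the tester succeeds on $U$ with probability at least $2/3-o(1)$ as $T\to\infty$, uniformly in $D$.

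Now purify the random choices. Key $r$ is a workspace register in the uniform superposition $|+\rangle$, and row $r$ is a slot in state $|\sqrt D\rangle$. Queries to spare pointers are free. We give two encodings in which all slots start empty.

*First encoding.* Conjugate every slot by $W_D$. Then $U$ is free, and a query costs two samples and one query.

*Second encoding.* A query to $(r,\kappa)$ reads row $r$, controlled on key $r$ being in state $|\kappa\rangle$. Replace $|\kappa\rangle$ by its normalized projection orthogonal to $|+\rangle$. This changes the query by $O(T^{-1/2})$ in norm. Now conjugate slot $r$ by $W_D$, controlled on key $r$ being in state $|+\rangle$.

The modified query is the identity on $|+\rangle$ and preserves its orthogonal complement, so it is unaffected by this conjugation. A use of $U$ or $U^*$ touches only the addressed key, so it costs two samples. ∎

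**Remark B.2.** The first encoding also turns any $q$-query algorithm on a table of classical i.i.d. samples into a slot tester with $2q$ samples. The proof below uses only the slot tester, so our lower bounds apply to such algorithms with $\sigma=q$. Conversely, the uniform superposition over the rows implements $\hat D$. By the approximation above, our testers succeed on a sufficiently large table.

*Proof of Lemma 4.5.* Take the slot tester from Claim B.1, with $t=2\sigma$ samples, and let $\xi>0$ be a small constant. Put $Z=\sum_yk_y$. Its mean lies in $[m/20,3m/10]$ and its variance is $O(m^{5/3})$. So with probability $1-o(1)$ we have $m/25\le Z\le m/3$ and, in the no-case, at least $m/31$ clusters of weight $3/2$. Fix such an input.

**The simulation.** An empty slot is a superposition of eigenvectors of $H$ with eigenvalues $\pm\sqrt{Z/m}$. Phase estimation [NC10, Section 5.2] on a spare slot, with sampling time $O(t/\xi^2)$, therefore gives an integer $\hat Z$ such that
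$$|\hat Z-Z|\le\xi m/t$$
with probability at least $1-\xi$. We defer its measurement, and set $F=m-\hat Z$.

The process chooses $m$ filler strings with first half $z_0$ and independent uniform second halves. They are distinct with probability $1-o(1)$. Let $D$ give mass $w_{y,a}/(Z+F)$ to $x(y,a)$, and mass $1/(Z+F)$ to each of the first $F$ fillers.

To simulate a sample, add to $H$ the free Hamiltonian $m^{-1/2}\sum_{f\le F}(|f\rangle\langle\bot|+|\bot\rangle\langle f|)$ on the addressed slot. The sum equals
$$\sqrt{(Z+F)/m}\,\big(|\sqrt D\rangle\langle\bot|+|\bot\rangle\langle\sqrt D|\big).$$
Evolve for time $\pi/2$, multiplying $|\bot\rangle$ by $i$ before and after. This implements $W_D$ with error $O(\xi/t)$.

A query in phase form is $e^{-i\pi G}$, together with free phases for the fillers and the first half. Thus the process simulates the slot tester on $D$ with error $O(\xi)$, sampling time $O(t)$ and query time at most $\pi q$.

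**No-inputs.** Let $R_y$ be the set of strings whose first half differs from $z_y$ in fewer than $n/16$ positions. These sets are disjoint. If $k_y=3/2$, then $D(R_y)$ is at least $1/(3m)$ away from every multiple of $1/m$.

In any coupling of $D$ with an $m$-uniform distribution, the second string therefore leaves the region of the first with probability at least $\frac12\cdot\frac m{31}\cdot\frac1{3m}$. Each such pair is at distance at least $1/16$. So the EMD is at least $1/2976>\varepsilon_0$, and the slot tester accepts with probability at most $0.35$.

**Yes-inputs.** With $F^*=m-Z$ fillers, the distribution would be exactly $m$-uniform. We show that using $F$ instead changes little.

By induction over the operations of the slot tester, the amplitude of a basis state whose nonempty slots hold $x_1,\dots,x_j$ is $\prod_i\sqrt{D(x_i)}$ times a polynomial in $D$ of degree at most $t-j/2$. Indeed, each use of $W_D$ raises the total degree in $\sqrt D$ by at most two. Hence the acceptance probability is a polynomial of degree at most $2t$ in $D$.

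Let $D_w$ give mass $w_{y,a}/Z$ to $x(y,a)$, and let $E_F$ be the empirical distribution of $F$ independent filler strings. Let $\Phi(\lambda,F)\in[0,1]$ be the expected acceptance probability on $\lambda D_w+(1-\lambda)E_F$. It is a polynomial of degree at most $2t$ in $\lambda$. It is also one in $1/F$, because the expectation of a degree-$j$ monomial in $E_F$ is a fixed linear combination of the numbers $F(F-1)\cdots(F-i+1)/F^j$ with $i\le j$.

We use the inequalities of Markov and Bernstein. If $\phi$ has degree $d$ and $|\phi|\le M$ on $[0,a]$, then on that interval
$$|\phi'(u)|\le\frac{2d^2M}a\qquad\text{and}\qquad|\phi'(u)|\le\frac{dM}{\sqrt{u(a-u)}}.$$
The second gives $|\partial_\lambda\Phi|=O(t)$ for $\lambda\in[1/30,1/2]$.

For fixed $\lambda$, write $\Phi(\lambda,F)=\phi(1/F)$, and let $M$ be the maximum of $|\phi|$ on $[0,4/m]$. Every point of this interval is within $O(1/m^2)$ of the reciprocal of an integer that also lies in it. Markov's inequality gives $M\le1+O(t^2/m)M$, so $M\le2$ when $c_0$ is small. Bernstein's inequality then gives $|\phi'|=O(tm)$ on $[1/m,2/m]$.

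Replacing $F^*$ by $F$ changes $\lambda=Z/(Z+F)$ by $O(\xi/t)$, and changes $1/F$ by $O(\xi/(tm))$. So it changes $\Phi$ by $O(\xi)$. The slot tester therefore accepts with probability at least $0.65-O(\xi)-o(1)$, on average over the fillers.

For small $\xi$, the two acceptance probabilities of the process differ by at least $1/4$. By averaging, the filler strings can be fixed so that this gap is preserved. ∎
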